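# Robust Influence Maximization by Seeding against a Virtual Rival

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust influence maximization asks for $k$ seeds in an $n$-node network that spread well under each of $m$ edge probability vectors. Bian, Zhou and Qian bounded the performance of the greedy algorithm in terms of the largest $\ell_1$ distance $\delta_{\max}$ between the vectors, and their bound is positive only for $\delta_{\max}<1/(2en)$. This paper asks how far apart the vectors can be before the problem becomes inapproximable. We show that the threshold is $2k$, regardless of the size of the network.

We first give a polynomial-time algorithm with approximation ratio $1-1/e-\epsilon-5\delta_{\max}/k$, for any $m$ and without extra seeds. Its output depends on one vector only, and is good for all nearby vectors simultaneously. With another parameter, the algorithm achieves $\frac14(1-\delta_{\max}/(2k))^2-\epsilon$ for all $\delta_{\max}<2k$. For any fixed $\eta>0$, no constant ratio is possible under $\delta_{\max}\le 2k+\eta$ unless FPT = W[2]. In addition, we show that the best polynomial-time ratio is $\Theta(k/(k+\delta_{\max}))$ when $k\ge 32\ln(2m)$, and that protecting a seed set against $r$ edge failures costs a $\Theta(\sqrt{r/k})$ fraction of the optimal spread in the worst case.

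## 1 Introduction

Influence maximization is the problem of choosing $k$ users of a social network from whom a cascade reaches as many users as possible. If the edge probabilities are known, the greedy algorithm achieves the ratio $1-1/e-\epsilon$ [Kempe et al., 2003]. In practice the probabilities are estimated, and links appear and disappear. This motivates the robust problem, in which a seed set is judged by its worst spread over vectors $\theta^1,\ldots,\theta^m$.

Krause et al. [2008] showed that maximizing the minimum of submodular functions is inapproximable in general. He and Kempe [2016] proved a corresponding result for influence functions, and recovered $1-1/e$ by enlarging the seed set by a logarithmic factor. Chen et al. [2017] and Kalimeris et al. [2019] obtained guarantees for distributions over seed sets. Chen et al. [2016] studied interval uncertainty and gave a solution-dependent bound. For a single set of size $k$, Udwani [2018] and Spaeh and Miyauchi [2025] achieved $1-1/e-\epsilon$ when the objectives are few; the latter require $k=\Omega(m\log m/\epsilon^3)$.

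Another way around the hardness is to assume that the objectives are similar. Building on the correlation ratio $\beta$ of Hou and Clark [2021], Bian et al. [2022] proved that the greedy algorithm has ratio $1-e^{-\beta}$ for submodular objectives. For influence maximization they derived $\beta\ge 1-2en\delta_{\max}$, where $\delta_{\max}$ is the $\ell_1$ diameter of the given vectors. Their argument rests on the inequality $|\sigma_\theta(X)-\sigma_{\theta'}(X)|\le n\|\theta-\theta'\|_1$ for the spread $\sigma$. The factor $n$ cannot be removed from this inequality, since one edge may carry an entire cascade. To our knowledge, no earlier guarantee for $k$ seeds and arbitrarily many vectors covers even the failure of one unknown edge.

This paper asks how large $\delta_{\max}$ may be. First, we show that although some seed sets are very sensitive to the probabilities, one can always find a good seed set that is not. From a single vector $\theta$, our algorithm computes a set with ratio $1-1/e-\epsilon-10\|\theta-\theta'\|_1/k$ under every vector $\theta'$. The admissible distance thus grows from order $1/n$ to order $k$. Next, we extend the algorithm to all $\delta_{\max}<2k$, and to arbitrary $\delta_{\max}$ when $k\ge32\ln(2m)$. Finally, we prove that the threshold $2k$ and the order of each guarantee for small and large $\delta_{\max}/k$ are best possible.

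The algorithm introduces a random rival cascade, and counts a user only if our cascade arrives first. The rival is chosen so that no single node can win many users from it. It follows that no single edge can be essential to many of the users that we win.

This rival is a Poisson version of the stable lotteries of committee selection [Cheng et al., 2020], with users ranking nodes by distance. The idea of judging a committee against such a lottery is due to Jiang et al. [2020] and Charikar et al. [2025]. Races between cascades were studied by Bharathi et al. [2007], and our concave relaxation of coverage follows Dughmi et al. [2011]. A related use of a few nodes against a few edge failures is the detection sets of Kleinberg [2000], which witness large cuts in a fixed undirected graph.

## 2 Preliminaries

Let $G(V,E)$ be a directed graph with $n$ nodes, and let $1\le k\le n$. In the independent cascade (IC) model, a vector $\theta\in[0,1]^E$ defines a random *live-edge graph* $L$, which contains each edge $(u,w)$ independently with probability $\theta_{u,w}$. The spread $\sigma_\theta(X)$ is the expected number of nodes reachable from $X$ in $L$. It is monotone and submodular in $X$ [Kempe et al., 2003]. Let $\mathrm{OPT}_\theta=\max_{|X|\le k}\sigma_\theta(X)$.

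**Definition 1 (Robust Influence Maximization).** Given $G$, vectors $\theta^1,\ldots,\theta^m$ and a budget $k$, maximize $F(X)=\min_i\sigma_{\theta^i}(X)$ subject to $|X|\le k$. The optimal value is denoted by $\mathrm{OPT}$.

**Definition 2 (Difference).** With $a_+=\max\{a,0\}$, let
$$\delta^-(\theta,\theta')=\sum_{(u,w)\in E}(\theta_{u,w}-\theta'_{u,w})_+,\qquad \delta^+(\theta,\theta')=\delta^-(\theta',\theta).$$
Let $\delta=\delta^-+\delta^+$ be the $\ell_1$ distance, and let $\delta_{\max}=\max_{i,j}\delta(\theta^i,\theta^j)$.

For the problem in Definition 1, we always take $\theta$ to be a given vector with the smallest coordinate sum. Then $\delta^-(\theta,\theta^i)\le\delta^+(\theta,\theta^i)$, and so
$$\delta^-(\theta,\theta^i)\le\delta_{\max}/2\quad\text{for all } i,\qquad \mathrm{OPT}\le\mathrm{OPT}_\theta. \tag{1}$$

To compare $\theta$ with another vector $\theta'$, we draw one uniform number in $[0,1]$ per edge. The edge is in $L$ if its number is below $\theta_{u,w}$, and in $L'$ if it is below $\theta'_{u,w}$.

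Distances $d(w,v)$ count edges and always refer to $L$. For a set $D$, let $d(D,v)=\min_{w\in D}d(w,v)$, which is $\infty$ if $D$ does not reach $v$. Let $R=R(L,v)$ be the set of nodes that reach $v$ in $L$. We abbreviate $\sum_{v\in V}\mathbb E_L[\phi(L,v)]$ by $\langle\phi\rangle$. For $z\in\mathbb R_{\ge0}^V$, let $z(R)=\sum_{w\in R}z_w$ and $|z|=z(V)$. The fractional optimum is
$$\Lambda=\max_{|z|=k}\langle\min\{1,z(R)\}\rangle\ \ge\ \mathrm{OPT}_\theta\ \ge\ 1.$$

**Definition 3 (Race against a Rival).** A rival with intensity $y\in\mathbb R_{\ge 0}^V$ is a random multiset $D$ that has, independently, a Poisson number of seeds with mean $y_w$ at each node $w$. Every seed, ours or the rival's, has an independent delay uniform in $[0,1)$. A seed at $w$ arrives at $v$ at time $d(w,v)$ plus its delay. One of our seeds *wins* $v$ if it arrives strictly before the rival's first arrival time $t_D\in[0,\infty]$. For a multiset $X$, let $h_y(X)$ be the expected number of nodes won by at least one seed of $X$.

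For fixed $(L,v)$, put $A_z(t)=\sum_{w\in R}z_w\min\{1,(t-d(w,v))_+\}$, so that $A_z(\infty)=z(R)$. Then $\mathrm P(t_D>t\mid L)=e^{-A_y(t)}$ for finite $t$, and a single seed at $w$ has value
$$h_y(w)=\Big\langle \mathbf 1[w\in R]\int_{d(w,v)}^{d(w,v)+1}e^{-A_y(t)}\,dt\Big\rangle .$$
This is convex in $y$. Multiplying by $y_w$ and summing turns the integrand into $A_y'e^{-A_y}$, which gives
$$\sum_w y_wh_y(w)=\langle1-e^{-y(R)}\rangle=:B(y). \tag{2}$$
The function $B$ is the rival's expected spread. It is concave and at most $n$.

We also use the concave, nondecreasing function
$$H_y(z)=\big\langle\mathbb E_D[1-e^{-A_z(t_D)}]\big\rangle .$$
Given $L$ and $t_D$, a seed drawn from the distribution $z/|z|$ wins $v$ with probability $A_z(t_D)/|z|$. Hence
$$\mathbb E[h_y(X)]\ge H_y(z)\quad\text{if $X$ consists of at least $|z|$ independent draws from $z/|z|$.} \tag{3}$$

## 3 The Rival Algorithm

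The greedy algorithm on $F$ can fail already for $\delta_{\max}=2$. Take a directed cycle with an even number $N$ of nodes, together with $k\ge2$ disjoint edges. Let $\theta^i$ be $0$ on the $i$-th cycle edge and $1$ elsewhere. The first seed on the cycle increases $F$ by $1$, while the tail of a disjoint edge increases it by $2$. Thus the greedy algorithm ends with $F=2k$, whereas two opposite cycle nodes have $F\ge N/2$.

Algorithm 1 proceeds differently. It builds a rival against which no single seed wins more than $\tau$ nodes in expectation, and then plays against this rival. We write $H^*=\max_{|z|=k}H_y(z)$.

> **Algorithm 1: Rival Algorithm**
>
> **Input:** a graph $G$, a vector $\theta$, and a budget $k$
>
> **Parameters:** a scale $\kappa>0$ and an accuracy $\xi\in(0,1]$
>
> **Output:** a set of at most $k$ nodes
>
> **Process:**
> 1. Compute $T\in[\Lambda,\Lambda+\xi]$, and let $\tau=\kappa T/k$.
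> 2. Find $y\ge0$ such that $h_y(w)\le\tau$ for all $w$, and $\tau|y|\le B(y)+\xi$.
> 3. Find $z\geq 0$ with $|z|=k$ and $H_y(z)\ge H^*-\xi/3$.
> 4. Repeatedly draw $k$ independent seeds from $z/k$, and keep the multiset $X$ with the largest estimated $h_y(X)$.
> 5. Return the nodes of $X$.

**Theorem 1.** *Let $\epsilon\in(0,1)$. Algorithm 1 with $\kappa=10$ and $\xi=\epsilon/8$ runs in time polynomial in $n$ and $1/\epsilon$. With probability at least $1-2^{-n}$, its output satisfies, simultaneously for all $\theta'\in[0,1]^E$,*
$$\sigma_{\theta'}(X)\ge\Big(1-\frac1e-\epsilon-\frac{10\,\delta^-(\theta,\theta')}{k}\Big)\mathrm{OPT}_\theta,$$
$$\sigma_{\theta'}(X)\ge\Big(1-\frac1e-\epsilon-\frac{10\,\delta(\theta,\theta')}{k}\Big)\mathrm{OPT}_{\theta'}.$$
*In particular, $F(X)\ge(1-1/e-\epsilon-5\delta_{\max}/k)\cdot\mathrm{OPT}$.*

For $\theta'=\theta$ this is the usual guarantee, so robustness costs nothing in the approximation ratio when the estimate is exact. The algorithm does not know $\theta'$ or its distance from $\theta$. The first inequality therefore covers an adversary who sees $X$ and then deletes $o(k)$ edges. The second bounds the normalized objective of He and Kempe [2016] and Chen et al. [2016].

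The proof uses four lemmas, which are proved in the appendix. Lemma 1 is the source of robustness. A changed edge $(u,w)$ can matter for a node $v$ only if $w$ is closer to $v$ than the rival is, and this event does not depend on the edge itself.

**Lemma 1.** *Let $D$ be a random set of nodes, independent of $(L,L')$, such that $\sum_v\mathrm P(d(w,v)<d(D,v))\le\tau$ for every $w$. There are random sets $S^-,S^+\subseteq V$ with $\mathbb E|S^\pm|\le\tau\,\delta^\pm(\theta,\theta')$ and the following properties.*

*(a) If $v\notin S^-$, every $x\in R$ with $d(x,v)\le d(D,v)$ reaches $v$ in $L'$.*

*(b) If $v\notin S^+$ and $d(D,v)=\infty$, every node that reaches $v$ in $L'$ also reaches $v$ in $L$.*

Distances are integers and delays are less than $1$. So a seed at $w$ wins $v$ whenever $d(w,v)<d(D,v)$, and the rival of line 2 satisfies the hypothesis of Lemma 1. Conversely, a seed at $x$ that wins $v$ has $x\in R$ and $d(x,v)\le d(D,v)$.

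Let $g_{\theta'}(X)$ be the expected number of nodes $v$ such that some seed of $X$ both wins $v$ and reaches $v$ in $L'$. By part (a), every multiset $X$ satisfies
$$\sigma_{\theta'}(X)\ \ge\ g_{\theta'}(X)\ \ge\ h_y(X)-\tau\,\delta^-(\theta,\theta'). \tag{4}$$

Lemma 2 shows that the rival exists and that all steps are efficient.

**Lemma 2.** *Algorithm 1 can be implemented in time polynomial in $n$, $1/\kappa$ and $1/\xi$ so that, with probability at least $1-2^{-n}$, the conditions in lines 1 and 2 hold and $h_y(X)\ge H^*-\xi$.*

From now on, $y$ is the vector of line 2 and $B=B(y)$. We measure progress against the best fractional spread that $k$ seeds and the rival can achieve together:
$$U=\max_{|z|=k}\big\langle1-e^{-y(R)}+e^{-y(R)}\min\{1,z(R)\}\big\rangle .$$

**Lemma 3.** *We have $\max\{\Lambda,B\}\le U\le\min\{B+k\tau,\ (1+|y|/k)\Lambda\}$. Moreover, $\mathrm{OPT}_{\theta'}\le U+\tau\,\delta^+(\theta,\theta')$ for every $\theta'$.*

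Lemma 4 evaluates a strategy that spends part of the budget imitating the rival at $J$ times its intensity, and the remainder on nodes that the rival misses.

**Lemma 4.** *If $J\ge0$ and $\lambda\in[0,1]$ satisfy $J|y|\le\lambda k$ and $1-e^{\lambda-1}\le J/(J+1)$, then*
$$H^*\ge\frac{J}{J+1}B+(1-e^{\lambda-1})(U-B).$$

*Proof of Theorem 1.* Line 2 with $\kappa=10$ gives
$$\frac{|y|}{k}\le\frac{B+\xi}{10T}.$$
By Lemma 3, $U\le(1+|y|/k)T\le T+(U+\xi)/10$. Since $\xi\le1/8$ and $T\ge1$, it follows that $U\le 9T/8$.

Let $b=B/U\in[0,1]$ and $\lambda=0.45b+\xi/U<1$. Then
$$\frac{4|y|}{k}\le\frac{0.4(B+\xi)}{T}\le\frac{0.45(B+\xi)}{U}\le\lambda,$$
so Lemma 4 applies with $J=4$. We have $e^{\lambda-1}\le e^{0.45b-1}+\xi/U$, and
$$(1-b)e^{0.45b}\le\frac{1-b}{1-0.45b}\le1-0.55b.$$
Consequently,
$$H^*\ge U\big(1-0.2b-e^{\lambda-1}(1-b)\big)\ge U\Big(1-0.2b-\frac{1-0.55b}{e}\Big)-\xi\ge\Big(1-\frac1e\Big)U-\xi,$$
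where the last step uses $0.55/e>0.2$.

Put $\bar U=U+\xi$. Then $\bar U\ge T\ge1$, so $\tau\le10\bar U/k$. Lemma 2 and Eq. (4) yield
$$\sigma_{\theta'}(X)\ge\Big(1-\frac1e\Big)U-2\xi-\tau\,\delta^-(\theta,\theta')\ge\Big(1-\frac1e-\epsilon-\frac{10\,\delta^-(\theta,\theta')}k\Big)\bar U .$$
We may assume that the last bracket is nonnegative, as otherwise both claims are trivial. The first claim follows from $\bar U\ge\mathrm{OPT}_\theta$.

For the second, Lemma 3 gives $\mathrm{OPT}_{\theta'}\le(1+10\delta^+(\theta,\theta')/k)\bar U$, and $a/(1+c)\ge a-c$ for $a\in[0,1]$ and $c\ge0$. The bound on $F$ follows from the first claim and Eq. (1). ∎

## 4 Larger Differences

Theorem 1 gives a positive ratio only while $\delta_{\max}$ is a small multiple of $k$. A smaller $\kappa$ makes the rival stronger. We then win fewer nodes, but each changed edge costs less. Theorem 2 balances the two effects.

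**Theorem 2.** *Let $0\le r<k$ and $\epsilon\in(0,1)$. In time polynomial in $n$ and $1/\epsilon$, one can find a set $X$ with $|X|\le k$ such that, with probability at least $1-2^{-n}$,*
$$\sigma_{\theta'}(X)\ge\Big(\frac14\Big(1-\frac rk\Big)^2-\epsilon\Big)\mathrm{OPT}_\theta\quad\text{for all $\theta'$ with }\delta^-(\theta,\theta')\le r.$$
*In particular, if $\delta_{\max}<2k$, the ratio $\frac14(1-\delta_{\max}/(2k))^2-\epsilon$ is achievable for the problem in Definition 1.*

The range $r<k$ cannot be extended. On a directed cycle with all probabilities $1$, we have $\mathrm{OPT}_\theta=n$, but deleting the edges that leave the seeds reduces any seed set to spread at most $k$.

*Proof.* Run Algorithm 1 with $\kappa=(1-r/k)/2$ and $\xi=\epsilon/2$. We may assume that $\kappa^2>\epsilon$, so the running time is polynomial. Put $\bar B=B+\xi$. By Lemma 3 and line 1,
$$\bar B\ge T-k\tau=(1-\kappa)T. \tag{5}$$
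Since $\tau|y|\le\bar B$, Lemma 4 applies with $\lambda=1$ and $J=k\tau/\bar B$. It gives
$$H^*\ge\frac{k\tau B}{k\tau+\bar B}\ge\frac{k\tau\bar B}{k\tau+\bar B}-\xi\ge\kappa(1-\kappa)T-\xi .$$
By Lemma 2 and Eq. (4),
$$\sigma_{\theta'}(X)\ge\kappa(1-\kappa-r/k)T-2\xi=\kappa^2T-\epsilon\ge(\kappa^2-\epsilon)\mathrm{OPT}_\theta.$$
The last assertion follows from Eq. (1). ∎

In the cycle example, the deleted edges depend on the seeds. If they must instead come from a list that is not exponentially long in $k$, random seeds are good for the whole list, even beyond the threshold.

**Theorem 3.** *If $k\ge32\ln(2m)$, a polynomial-time algorithm finds, with probability at least $1/3$, a set $X$ with $|X|\le k$ and*
$$F(X)\ge\frac{k}{16(2k+\delta_{\max})}\cdot\mathrm{OPT}.$$

*Proof.* Let $r=\delta_{\max}/2$. Execute lines 1 and 2 with $\kappa=k/(4(k+r))$ and $\xi=1/(8(k+r))$. Then $\tau=T/(4(k+r))\ge2\xi$. Eq. (5) holds for any $\kappa$, and here gives $\bar B=B+\xi\ge(3k+4r)\tau$. In particular, $y\ne0$. The algorithm returns $k$ independent draws from $y/|y|$.

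Fix $i$ and write $g=g_{\theta^i}$. Let $C$ consist of $j=\lceil\bar B/\tau\rceil\ge|y|$ independent draws from $y/|y|$. We have $H_y(y)=\frac12\langle1-e^{-2y(R)}\rangle\ge B/2$. Hence Eqs. (1), (3) and (4) give
$$\mathbb E[g(C)]\ge\frac B2-r\tau\ge\frac{\bar B}4+\frac{(3k-1)\tau}4 .$$

The function $g$ is the expected size of a union with one set for each seed. It is therefore monotone, and the gain from adding $C$ is at most the sum of the gains from adding its seeds separately. The gain from one seed at $w$ is at most $h_y(w)\le\tau$.

Suppose that the current multiset has $g<k\tau/8$. Adding $C$ would gain at least $(\bar B+\tau)/4\ge j\tau/4$ in expectation. So adding one draw gains at least $\tau/4$ in expectation.

Let $Z_a$ be the gain of the $a$-th draw if $g<k\tau/8$ before that draw, and let $Z_a=\tau$ otherwise. Then $Z_a\in[0,\tau]$, and its conditional mean is at least $\tau/4$. The Azuma–Hoeffding inequality gives
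$$\mathrm P\big(g(X)<k\tau/8\big)\le\mathrm P\Big(\sum_{a=1}^kZ_a<k\tau/8\Big)\le e^{-k/32}\le\frac1{2m}.$$
By a union bound over $i$, with probability at least $1/2$ we have $F(X)\ge k\tau/8=kT/(16(2k+\delta_{\max}))$. Since $T\ge\mathrm{OPT}$, and lines 1 and 2 fail with probability at most $2^{-n}$, the theorem follows. ∎

Theorems 1–3 also hold in the linear threshold model, where each node independently selects at most one incoming live edge. Couple the two selections at each node maximally. An edge then lies in $L\setminus L'$ with probability $(\theta_{u,w}-\theta'_{u,w})_+$, and symmetrically for $L'\setminus L$. The proof of Lemma 1, which is the only place where independence of edges is used, applies unchanged.

## 5 Analysis of the Limits

We now show that the dependence on $\delta_{\max}$ is inherent. The proofs are in the appendix. Both hardness results extend to randomized algorithms under the randomized forms of the assumptions.

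Theorem 4 complements Theorem 2 and locates the threshold at $2k$. Its proof attaches a hitting set instance, as used in the reductions of Krause et al. [2008], to the cycle example.

**Theorem 4.** *Fix $\eta,\rho\in(0,1)$. Unless FPT = W[2], no polynomial-time algorithm achieves ratio $\rho$ on all instances of Definition 1 with $\delta_{\max}\le2k+\eta$.*

The parameterized assumption is natural here. By Theorem 3, hard instances must have $k=O(\log m)$, and such instances can be handled by enumeration in quasi-polynomial time. For larger budgets we have the following bound.

**Theorem 5.** *Fix $c,\epsilon>0$. Unless P = NP, no polynomial-time algorithm achieves ratio*
$$\frac{1-1/e}{1+c/6}+\epsilon$$
*on all instances of Definition 1 with $\delta_{\max}\le ck$ and $k\ge32\ln(2m)$.*

For small $c$, this shows that the loss in Theorem 1 must be linear in $\delta_{\max}/k$. For large $c$, it matches Theorem 3 up to a constant factor.

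Finally, we drop the restriction on running time and ask how much of $\mathrm{OPT}_\theta$ itself can be protected. The loss is then of order $\sqrt{r/k}$.

**Theorem 6.** *For all $G$, $\theta$, $k$ and $r\ge0$, there is a set $X$ with $|X|\le k$ such that*
$$\sigma_{\theta'}(X)\ge\big(1-8\sqrt{r/k}\big)\mathrm{OPT}_\theta\quad\text{whenever }\delta^-(\theta,\theta')\le r.$$
*Conversely, for all integers $1\le r\le k/4$, there is a network in which every set of at most $k$ seeds can be reduced to spread at most $(1-\frac12\sqrt{r/k})\mathrm{OPT}_\theta$ by deleting at most $r$ edges.*

## 6 Conclusion

We have studied robust influence maximization as a function of the $\ell_1$ diameter of the probability vectors. The relevant scale is the budget, and the size of the network plays no role. The ratio $1-1/e$ is approached when $\delta_{\max}=o(k)$, and the threshold for a constant ratio with arbitrarily many vectors is $2k$.

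These results concern changes of small total size, such as failures of a limited number of links. They do not cover a perturbation of every edge of a large network by a constant percentage. The work is theoretical, and we have optimized neither the constants nor the polynomial running time. We leave open whether the quadratic decay in Theorem 2 is necessary, and what happens for explicit lists when $\delta_{\max}$ is exactly $2k$.

## Appendix: Omitted Proofs

*Proof of Lemma 1.* Put $v$ in $S^-$ if some edge $(u,w)\in L\setminus L'$ has $d(w,v)<d(D,v)$. Define $S^+$ in the same way using $L'\setminus L$.

The event $d(w,v)<d(D,v)$ says that $d(w,v)$ is finite and that no path from $D$ to $v$ has length at most $d(w,v)$. Edges entering $w$ do not affect $d(w,v)$, and any path to $v$ that uses such an edge is longer than $d(w,v)$. Thus the event is independent of the random choices for the edges entering $w$. A union bound gives
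$$\mathbb E|S^-|\le\sum_{(u,w)\in E}(\theta_{u,w}-\theta'_{u,w})_+\sum_v\mathrm P\big(d(w,v)<d(D,v)\big)\le\tau\,\delta^-(\theta,\theta').$$
The bound for $S^+$ is obtained in the same way.

For (a), take a shortest path from $x$ to $v$ in $L$. The head $w$ of each of its edges satisfies $d(w,v)<d(x,v)\le d(D,v)$. Since $v\notin S^-$, all these edges belong to $L'$.

For (b), suppose that a path to $v$ in $L'$ has an edge outside $L$, and let $(u,w)$ be the last such edge. Then $d(w,v)<\infty=d(D,v)$, contradicting $v\notin S^+$. ∎

*Proof of Lemma 2.* Every quantity estimated below is the mean of a variable in $[0,n]$ that can be simulated in polynomial time. To simulate the rival, only its earliest seed at each node is needed. By Hoeffding's inequality, polynomially many estimates can be computed to inverse polynomial accuracy with total failure probability at most $2^{-n-1}$.

**Lines 1 and 3.** Both maximize a concave function over $\{z\ge0:|z|=k\}$. The coordinates of a supergradient are, respectively,
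$$\big\langle\mathbf 1[w\in R,\ z(R)<1]\big\rangle\quad\text{and}\quad\big\langle\mathbb E_D[A_{\mathbf 1_w}(t_D)e^{-A_z(t_D)}]\big\rangle,$$
where $\mathbf 1_w$ is the unit vector at $w$. They lie in $[0,n]$. Projected supergradient ascent with $N$ steps and coordinate errors at most $\zeta$ has error $O(kn^{3/2}/\sqrt N+k\zeta)$. This implements line 3. Estimating the value of the computed point, and adding the error bound, implements line 1.

**Line 2.** If $\tau\ge n$, take $y=0$. Otherwise we average gradient dynamics, in the manner of Even-Dar et al. [2009]. Set
$$\zeta=\min\Big\{\frac\tau4,\frac{\xi}{1+8n/\tau}\Big\},\qquad\tau'=\tau-2\zeta,\qquad\alpha=\frac{\zeta}{n^3},\qquad N=\Big\lceil\frac{3n}{\alpha\zeta^2}\Big\rceil.$$
Start from $y^0=0$. At step $a$, compute nonnegative estimates with $h_{y^a}(w)-\zeta\le\hat h^a(w)\le h_{y^a}(w)$, and let
$$y^{a+1}_w=\big(y^a_w+\alpha(\hat h^a(w)-\tau')\big)_+ .$$
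Return the average $y$ of $y^0,\ldots,y^{N-1}$.

By Eq. (2),
$$\|y^{a+1}\|_2^2\le\|y^a\|_2^2+2\alpha\big(B(y^a)-\tau'|y^a|\big)+\alpha^2n^3.$$
Summing over $a$ and using the concavity of $B$, we get
$$0\le\|y^N\|_2^2\le\alpha N\big(2B(y)-2\tau'|y|+\zeta\big). \tag{6}$$
Hence $\tau'|y|\le B(y)+\zeta\le2n$. As $\tau'\ge\tau/2$, we have $|y|\le4n/\tau$, and therefore
$$\tau|y|\le B(y)+\zeta+2\zeta|y|\le B(y)+\xi.$$

Eq. (6) also gives $\|y^N\|_2^2\le3n\alpha N\le(\alpha N\zeta)^2$. On the other hand, the update rule and the convexity of $h_y(w)$ in $y$ give
$$y^N_w\ge\alpha\sum_{a<N}\big(\hat h^a(w)-\tau'\big)\ge\alpha N\big(h_y(w)-\zeta-\tau'\big).$$
Thus $h_y(w)\le\tau'+2\zeta=\tau$.

**Line 4.** By Eq. (3), the random variable $h_y(X)\in[0,n]$ has mean at least $H_y(z)$. It is therefore at least $H_y(z)-\xi/3$ with probability at least $\xi/(4n)$. Among $O(n^2/\xi)$ trials, one has this property except with probability $2^{-n-1}$. Estimating each trial to within $\xi/6$ gives $h_y(X)\ge H^*-\xi$. ∎

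*Proof of Lemma 3.* The expression inside the definition of $U$ is at least $1-e^{-y(R)}$ and at least $\min\{1,z(R)\}$. This proves the lower bounds.

A seed in $R$ wins $v$ whenever the rival does not reach $v$. So for $|z|=k$,
$$\big\langle e^{-y(R)}z(R)\big\rangle\le\sum_wz_wh_y(w)\le k\tau,$$
which gives $U\le B+k\tau$.

The same expression is also at most
$$\min\{1,(y+z)(R)\}\le(1+|y|/k)\min\{1,\tilde z(R)\},\qquad\text{where }\tilde z=\frac{k(y+z)}{k+|y|}.$$
Since $|\tilde z|=k$, we obtain $U\le(1+|y|/k)\Lambda$.

Finally, let $Y$ be an optimal set of size $k$ for $\theta'$. By Lemma 1(b), every node reached from $Y$ in $L'$ either lies in $S^+$ or is reached from $Y\cup D$ in $L$. The expected number of nodes of the latter kind is at most $U$, as is seen by taking $z$ to be the indicator of $Y$. ∎

*Proof of Lemma 4.* Let $z^*$ attain $U$, and put $z=Jy+(1-\lambda)z^*$. Then $|z|\le k$, so $H^*\ge H_y(z)$ by monotonicity.

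Fix $(L,v)$ and let $q=e^{-(J+1)y(R)}$. The time $t_D$ has density $A_y'e^{-A_y}$ on $[0,\infty)$, and equals $\infty$ with probability $e^{-y(R)}$. Using $A_z\ge JA_y$ at finite times, we get
$$\mathbb E_D\big[e^{-A_z(t_D)}\big]\le\frac{1-q}{J+1}+q\,e^{-(1-\lambda)z^*(R)}.$$
By concavity, $1-e^{-(1-\lambda)z^*(R)}\ge\phi$, where $\phi=(1-e^{\lambda-1})\min\{1,z^*(R)\}$. Hence
$$\mathbb E_D\big[1-e^{-A_z(t_D)}\big]\ge\frac J{J+1}(1-q)+q\phi\ge\frac J{J+1}\big(1-e^{-y(R)}\big)+e^{-y(R)}\phi .$$
The second inequality holds because $q\le e^{-y(R)}$ and $\phi\le J/(J+1)$. Applying $\langle\cdot\rangle$ proves the lemma. ∎

*Proof of Theorem 4.* We may take $\eta$ and $\rho$ rational. We reduce from Hitting Set, which is W[2]-complete with parameter $k$ [Downey and Fellows, 1999]. Let $P_1,\ldots,P_q$ be nonempty subsets of a ground set $P$. Put $M=|P|+q$ and $\ell=\lceil7k^2/(\eta\rho)\rceil$.

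The network contains the nodes of $P$ and nodes $a_1,\ldots,a_q$, with an edge of probability $1$ from each element of $P_i$ to $a_i$. It also contains a directed cycle of length $\ell$. Each cycle node has edges of probability $1$ to $M$ private leaves, and each $a_i$ has an edge to every cycle node.

There is one vector for each pair $(i,K)$, where $i\in\{1,\ldots,q\}$ and $K$ is a set of $k$ cycle edges:

- The edges of $K$ have probability $0$, and the other cycle edges have probability $1$. This splits the cycle into $k$ paths.
- The edge from $a_i$ to the first node of a longest path has probability $\eta/2$. All other edges from the nodes $a_j$ to the cycle have probability $0$.

Thus $\delta_{\max}\le2k+\eta$. There are $q\binom\ell k$ vectors, so the construction takes fixed-parameter tractable time.

A hitting set of size at most $k$ activates every $a_i$. If one exists, then $\mathrm{OPT}\ge\eta\ell M/(2k)>3kM/\rho$.

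Suppose that $|X|\le k$ and that $X$ misses $P_i\cup\{a_i\}$ for some $i$. Choose $K$ to contain every cycle edge leaving a seed. Under the vector $(i,K)$, the spread of $X$ is at most $M+k(M+1)\le3kM$.

Hence, if a hitting set of size at most $k$ exists, a $\rho$-approximate solution meets every $P_i\cup\{a_i\}$. Discarding its nodes outside $P\cup\{a_1,\ldots,a_q\}$ and replacing each chosen $a_i$ by an element of $P_i$ gives a hitting set of size at most $k$. This decides Hitting Set in fixed-parameter tractable time. ∎

*Proof of Theorem 5.* We use the reduction in Theorem 5.3 of Feige [1998]. For every fixed $\epsilon'>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all $q$ points from those in which any $k$ sets cover at most $(1-1/e+\epsilon')q$ points. The instances of this reduction have $q=O(k)$, with a constant depending on $\epsilon'$.

Take $\epsilon'<\min\{\epsilon/2,0.03\}$. Instances with bounded $k$ can be solved by enumeration, so we may assume that $k\ge32\ln(2q)$ and $k\ge 2/\epsilon$. We may also assume that every point lies in some set, and that the ratio $\rho$ in the theorem is at most $1$.

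Create one node for each set, one node $a_i$ for each point, and $p=\lfloor ck/2\rfloor$ hubs. Each set has edges to its points, each $a_i$ has edges to $3kM$ private leaves, and each hub has edges to $qM$ private leaves. All these edges have probability $1$. Put $W=3kqM$, and choose $M$ polynomially large so that $k$ plus the number of non-leaf nodes is at most $\epsilon W/4$.

In the vector $\theta^i$, the edges from $a_i$ to all hubs have probability $1$, and the edges from the other points to the hubs have probability $0$. Thus $m=q$ and $\delta_{\max}\le2p\le ck$.

Suppose that $k$ sets cover all points. Then
$$\mathrm{OPT}\ge W\Big(1+\frac p{3k}\Big)\ge W\Big(1+\frac c6-\frac\epsilon4\Big),$$
and a $\rho$-approximate solution has $F(X)\ge W(1-1/e+3\epsilon/4)$.

Let $X$ contain $j$ hubs and reach a fraction $\phi$ of the points. If $\phi<1$, the vector of an unreached point shows that $F(X)\le W(\phi+j/(3k)+\epsilon/4)$. Therefore either $\phi=1$ or
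$$\phi+\frac{j}{3k}\ge1-\frac1e+\frac\epsilon2.$$

From $X$ we obtain at most $k-j$ sets covering a fraction $\phi$ of the points. Add $j$ more sets greedily. While at most $2/3$ of the points are covered, each greedy step covers a further fraction of at least $1/(3k)$. The result therefore covers a fraction of at least
$$\min\{2/3,\ 1-1/e+\epsilon/2\}>1-1/e+\epsilon'.$$
This distinguishes the two cases of Feige's theorem. ∎

*Proof of Theorem 6.* We use Theorem 2 of Charikar et al. [2025], which improves a constant of Jiang et al. [2020]. It implies that, for any finite set of voters with strict rankings and any $j\ge1$, there is a set $C$ of at most $j$ candidates such that each candidate is preferred to all members of $C$ by at most a $10/j$ fraction of the voters. The statement extends to weighted voters by replication and a limit.

We apply Lemma 1 with the deterministic set $D=X$. For any $\tau$ satisfying its hypothesis, part (a) gives $\sigma_{\theta'}(X)\ge\sigma_\theta(X)-r\tau$.

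If $r\le1/k$, let $X$ be optimal for $\theta$. We can take $\tau=\mathrm{OPT}_\theta$, and the relative loss is $r\le\sqrt{r/k}$.

Otherwise, we may assume that $8\sqrt{r/k}<1$. Then $j=\lceil\sqrt{10rk}\rceil$ satisfies $1\le j<k$. Let $X_0$ be optimal for $\theta$ among sets of size $k-j$. By submodularity, $\sigma_\theta(X_0)\ge(1-j/k)\mathrm{OPT}_\theta$, and no node has marginal gain more than $\sigma_\theta(X_0)/(k-j)$ over $X_0$.

The voters are the pairs $(L,v)$ in which $X_0$ reaches $v$, weighted by the probability of $L$. Their total weight is $\sigma_\theta(X_0)$. Each voter ranks the nodes by their distance to $v$, breaking ties arbitrarily. Let $C$ be the set given by the cited theorem, and let $X=X_0\cup C$.

If $d(w,v)<d(X,v)$, then either $(L,v)$ is a voter who prefers $w$ to all of $C$, or $w$ reaches $v$ and $X_0$ does not. So we can take $\tau=\sigma_\theta(X_0)(10/j+1/(k-j))$. Now
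$$\Big(1-\frac jk\Big)\Big(1-\frac{10r}j-\frac r{k-j}\Big)\ge1-\frac jk-\frac{10r}j\ge1-(2\sqrt{10}+1)\sqrt{\frac rk}\ge1-8\sqrt{\frac rk}>0,$$
where we used $1/k\le\sqrt{r/k}$. The left-hand side is therefore positive and is a lower bound on $\sigma_{\theta'}(X)/\mathrm{OPT}_\theta$. This proves the first claim.

For the converse, take a directed cycle with $N$ nodes and $k$ disjoint out-stars with $N/k$ nodes each, all with edge probability $1$. Then $\mathrm{OPT}_\theta\ge2N(1-1/(2k))$. Suppose that $X$ has $j$ seeds on the cycle.

If $j\le r$, deleting the edges that leave these seeds gives spread at most $N+r$. If $j>r$, the seeds divide the cycle into $j$ arcs. Deleting the first edges of the $r$ longest arcs gives spread at most
$$N\Big(1-\frac rj\Big)+r+\frac{(k-j)N}k.$$
Since $r\le k/4$ and $r/j+j/k\ge2\sqrt{r/k}$, both bounds are at most $2N(1-\sqrt{r/k})+r$. As $1/k\le\sqrt{r/k}$, this is at most $(1-\frac12\sqrt{r/k})\mathrm{OPT}_\theta$ for sufficiently large $N$. ∎
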